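\documentclass[a4paper, 12pt]{article}

\usepackage[english]{babel}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm, amsmath, amssymb, mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{asmpH}{Assumption~H}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{V}}
\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\model}{\mathscr{P}}

\title{The price of data augmentation in generalized Bayes inference on a personalized minimum clinically important difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimum clinically important difference, or MCID, is defined through a discontinuous loss. Wu and Martin asked which smoothed versions of this loss lead to an efficient sampler for the generalized posterior. We answer this question, up to constant factors, for data augmentation schemes that write each patient's contribution as a mixture of log-concave functions of the residual. Suppose that the MCID is linear in a fixed number of bounded covariates, and that the densities of the diagnostic measure in the two outcome groups have smoothness $s>1$ and cross at a positive angle. Take a log-concave prior and any prespecified loss depending on the outcome and the residual. If the posterior has error and spread of order $\eps$ throughout this model, then every such scheme has relaxation time of order at least $\eps^{-1/s}$. Conversely, we construct a smoothed loss and a two-block Gibbs sampler, with a Gaussian update restricted to the bounded parameter space, that attain this order for all $\eps\to0$ down to the optimal rate $n^{-s/(2s+1)}$. One effective draw costs at most the equivalent of a bounded number of passes through the data. With slight undersmoothing and a plug-in learning rate, the credible interval for a given patient's MCID has asymptotically exact coverage. No symmetry is assumed.
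\end{abstract}

\section{Introduction}
\label{S:intro}

A treatment can shift a diagnostic measure by an amount that a trial detects easily and a patient does not notice. The {\em minimum clinically important difference} (MCID) of \citet{jaeschke} is the smallest shift that patients tend to report as an improvement. \citet{hedayat} defined it as the minimizer of a misclassification probability, and allowed it to depend on the patient's covariates. Since this definition involves a loss and no likelihood, it is natural to quantify uncertainty with a Gibbs or generalized posterior \citep{syring17}, with a learning rate tuned so that credible intervals have frequentist coverage \citep{syring19}.

The misclassification loss is discontinuous, and it is usually smoothed before anything is computed. \citet{wu} pointed out that a smoothing chosen to help optimization need not help sampling, and asked which smoothings do. Their proposal is a working binary quantile regression (BQR) likelihood. Like the models of \citet{albert}, \citet{polson11} and \citet{kozumi}, it attaches latent variables to each patient so that the coefficient vector has a Gaussian full conditional. They showed that it targets the MCID under a symmetry condition, their Assumption~S, on the distribution of the diagnostic measure. The question remains open for the MCID as originally defined, without symmetry: {\em how fast can data augmentation be, if the posterior has to find the MCID?}

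The two halves of this question have been studied separately. On the statistical side, kernel smoothing estimates a linear threshold at the rate $n^{-s/(2s+1)}$ when the relevant densities have smoothness $s$, and this rate is optimal \citep{horowitz92, horowitz93, feng}. Posteriors based on the unsmoothed loss are analyzed by \citet{jun}. On the computational side, the speed of data augmentation is governed by the fraction of missing information \citep{liu, vandyk}. \citet{johndrow} show that the standard probit and logit samplers are slow for imbalanced data, and non-asymptotic bounds for probit, logit and lasso samplers are given by \citet{lee}, \citet{ascolani} and \citet{cui}. These results concern a given sampler for a given posterior. Wu and Martin's question asks for an optimum over the loss, the learning rate and the latent variables together, and we know of no earlier result of that kind.

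We find the order of this optimum. Section~\ref{S:lower} shows that a posterior which locates the MCID to within $\eps$, and has spread of that order, forces a relaxation time of order at least
\[ \eps^{-1/s} \]
on every patient-by-patient augmentation with log-concave components. The loss may be any prespecified measurable function of the outcome and the residual, and the augmentation may be chosen after seeing the data. The bound holds at every distribution in the interior of the model, including symmetric ones. In Section~\ref{S:upper} we attain it, using a new smoothed loss whose latent variables are the last exits of Gaussian random walks. Thus the best relaxation time at the optimal statistical rate has exact order $n^{1/(2s+1)}$. Each iteration of our sampler visits a vanishing fraction of the patients, so an effective draw still requires only $O(n)$ visits. The setting is described in Section~\ref{S:background}, the limits of the results are discussed in Section~\ref{S:discuss}, and all proofs are in the Appendix.

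\section{Background}
\label{S:background}

\subsection{Problem formulation}

We observe iid copies $(X_i,Y_i,Z_i)$, $i=1,\ldots,n$, of $(X,Y,Z)\sim\prob$. Here $X\in\RR$ is the diagnostic measure, $Y\in\{-1,+1\}$ is the patient-reported outcome, and $Z\in\RR^q$ is the patient's profile. The dimension $q\geq1$ is fixed. The linear personalized MCID is $z\mapsto\beta^{\star\top}z$, where $\beta^\star$ minimizes $\prob\{Y\neq\text{sign}(X-\beta^\top Z)\}$. This is the definition of \citet{hedayat}. It agrees with the class-weighted definition used by \citet{wu} when $\prob(Y=+1)=\frac12$.

The parameter space $\Theta$ is the closed Euclidean unit ball. Let $R=X-\beta^{\star\top}Z$, let $f_y(r\mid z)$ be the joint density of $(R,Y)$ given $Z=z$, and put $g=f_{+1}-f_{-1}$. For $s>1$, let $k_s$ be the largest integer strictly less than $s$. The H\"older norm $\|f\|_s$ is the maximum of the sup-norms of $f,\ldots,f^{(k_s)}$ and the H\"older constant of $f^{(k_s)}$ with exponent $s-k_s$. For $M>1$, the model $\model_s(M)$ consists of all $\prob$ that satisfy the following.

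\begin{asmpH}
The first coordinate of $Z$ equals 1, $|Z|\leq2$, $\E(ZZ^\top)\succeq M^{-1}I$, and $|\beta^\star|\leq1-M^{-1}$. For all $y$ and $z$, we have $\|f_y(\cdot\mid z)\|_s\leq M$ and $r\,g(r\mid z)\geq0$ for all $r$. Finally,
\[ f_y(r\mid z)\geq M^{-1} \quad\text{and}\quad |g(r\mid z)|\geq M^{-1}|r|, \qquad |r|\leq5. \]
\end{asmpH}

In words, the two outcome groups have smooth, overlapping densities that cross at the MCID at a positive angle. The two densities need not be symmetric, and their shapes may vary with $z$.

\subsection{Smoothed losses and data augmentation}

By a {\em smoothing} we mean any pair of measurable functions $\ell_{+1},\ell_{-1}:\RR\to\RR$. They may depend on $n$ but not on the data, and they absorb the learning rate and any class weights. Given a log-concave prior density $\pi_0$, which may be improper and may also depend on $n$, the generalized posterior $\Pi$ has density
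\begin{equation}
\label{eq:post}
\pi(\beta)\propto\pi_0(\beta)\prod_{i=1}^n\exp\{-\ell_{Y_i}(X_i-\beta^\top Z_i)\}.
\end{equation}
This covers the 0--1 loss, ramp losses, kernel-smoothed losses and the BQR loss.

We say that the posterior has {\em resolution} $\eps$ on a model, with constant $B\geq1$, if for every $\prob$ in that model the following holds with probability at least $0.9$: the posterior is proper, and
\begin{equation}
\label{eq:res}
\Pi(|\beta-\beta^\star|\leq B\eps)\geq\tfrac34 \quad\text{and}\quad \sup_\beta\pi(\beta)\leq B\eps^{-q}.
\end{equation}
The first inequality is the usual concentration requirement. The second says that the posterior is not much narrower than this error bound, so that it does not claim a precision it may not have.

A {\em log-concave augmentation} is a representation of each factor in \eqref{eq:post} as
\begin{equation}
\label{eq:aug}
\exp\{-\ell_{Y_i}(r)\}=\int k_i(r,u_i)\,\mu_i(du_i), \qquad r\in\RR,
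\end{equation}
where $\mu_i$ is a $\sigma$-finite measure and $r\mapsto k_i(r,u_i)\geq0$ is log-concave. Both $k_i$ and $\mu_i$ may depend on the whole data set. The augmentation is {\em Gaussian} if each nonzero $k_i(\cdot,u_i)$ is the exponential of a concave polynomial of degree at most two. The probit, support vector machine and quantile regression schemes cited above are Gaussian, as is the P\'olya--gamma scheme of \citet{polson13}. Slice variables for monotone factors \citep{damien} give a log-concave augmentation.

The representation \eqref{eq:aug} defines a joint posterior for $\beta$ and $u=(u_1,\ldots,u_n)$, under which the $u_i$ are independent given $\beta$. The Gibbs sampler alternates between $(u\mid\beta)$ and $(\beta\mid u)$. Its {\em relaxation time} is
\begin{equation}
\label{eq:T}
T=\sup_\zeta\frac{\var\{\zeta(\beta)\}}{\E[\var\{\zeta(\beta)\mid u\}]},
\end{equation}
where the moments refer to the joint posterior and $\zeta$ ranges over non-constant square-integrable functions. This is the reciprocal of the spectral gap of the $\beta$-chain, and $1-1/T$ is the squared maximal correlation between $\beta$ and $u$ \citep{liu}. The largest integrated autocorrelation time is $2T-1$, so $T$ measures the number of iterations per effective draw. If $u$ is refreshed in several blocks, as in \citet{wu}, then $1-1/T$ is still the largest lag-one autocorrelation of a function of $\beta$.

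\section{A lower bound for every smoothing}
\label{S:lower}

\subsection{Resolution and relaxation time}

\begin{thm}
\label{thm:lower}
Let $s>1$. There are constants $c,\eps_0>0$, depending only on $(s,q,M,B)$, such that the following holds for all $n$ and all $\eps\leq\eps_0$. Suppose the posterior \eqref{eq:post} has resolution $\eps$ on $\model_s(2M)$, with constant $B$. Then, for every $\prob\in\model_s(M)$, with probability at least $0.8$, every log-concave augmentation has
\[ T\geq c\,\eps^{-1/s}. \]
\end{thm}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

The slow function that the proof exhibits is a bounded Lipschitz function of $(\beta-\beta^\star)/\eps$. The bound therefore reflects slow movement in the bulk of the posterior.

The reason for the bound is that the MCID amplifies small displacements of the data. Let $h$ be of order $\eps^{1/s}$. Among the responders within about $h$ of their thresholds, take a fraction of order $h$ and add $\eps$ to their diagnostic measures. This can be done within the model, and in such a way that the MCID increases by $4\eps$. If the posterior is to follow, then the displaced patients alone must contribute curvature of order $\eps^{-2}$ to the total loss. They are a random fraction $h$ of their neighbors, so the positive contributions in the whole sample add up to at least the order $\eps^{-2}h^{-1}$.

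In the posterior itself, nearly all of this curvature is cancelled by negative contributions from other patients. Given the latent variables, however, no patient can contribute negative curvature, while the positive contributions survive. So the sampler takes steps of order at most $\eps h^{1/2}$, and needs about $1/h$ of them to cross the posterior. The first half of this argument is related to the local-shift sensitivity of \citet{hampel}, and the second to the missing information principle. The proof uses finite differences in place of derivatives, which is why no regularity of the loss is needed.

The learning rate can also be tuned. Suppose $\ell$ satisfies the hypothesis of Theorem~\ref{thm:lower}, and it is multiplied by a data-driven factor $\hat\lambda\geq\frac12$. Then the conclusion holds for the tuned posterior too, provided that it satisfies \eqref{eq:res} with $\prob$-probability at least $0.9$; see Appendix~\ref{A:lower}.

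\subsection{Convex losses and the unsmoothed loss}

The two most obvious choices of loss do not reach the bound. The first is a convex loss, such as the hinge, probit or BQR loss. Examples of inconsistency for particular convex losses are known \citep{feng}. Displacing the patients in the opposite direction gives a general, finite-sample version.

\begin{prop}
\label{prop:convex}
There is an $\eps_1>0$, depending only on $(s,M)$, such that for each $\prob\in\model_s(M)$ there is a $\prob'\in\model_s(2M)$ with the following property. For every $n$, every prior, and every smoothing with $\ell_{+1}$ convex, the event $\Pi(|\beta-\beta^\star|\leq\eps_1)\geq\frac34$ has probability at most $\frac12$ under one of $\prob$ and $\prob'$.
\end{prop}

So some restriction like Assumption~S is essential for the BQR posterior, whatever sequence of scale parameters is prespecified. The second choice is not to smooth at all. With the learning rate that corresponds to spread $\eps$, this is much slower than Theorem~\ref{thm:lower} requires.

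\begin{prop}
\label{prop:raw}
Let $\ell_y(r)=\lambda1_{\{yr<0\}}$, where $\lambda=(n\eps^2)^{-1}\leq1$ and $\eps\leq\eps_0$. Suppose that \eqref{eq:res} holds with probability at least $0.9$ under some $\prob\in\model_s(M)$. Then, with $\prob$-probability at least $0.8$, every log-concave augmentation has $T\geq c\,\eps^{-2}$, where $c>0$ depends only on $(q,M,B)$.
\end{prop}

\begin{proof}[Proof of Propositions~\ref{prop:convex} and~\ref{prop:raw}]
See Appendix~\ref{A:special}.
\end{proof}

\section{A generalized posterior that attains the bound}
\label{S:upper}

\subsection{Definition}

The argument above suggests what a good scheme should do: a patient far from the threshold should say almost nothing about $\beta$, even after the latent variables are revealed. The usual representation $\Phi(t)=\int_0^\infty\nm(w\mid t,1)\,dw$ fails in this respect, since $w$ measures $t$ with unit variance however large $t$ is. We need a smooth step function made of Gaussian curves that widen as $t$ grows.

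Fix a bandwidth $h\in(0,1)$ and put $\bar k=\lceil\log_2(1/h)\rceil$. Given $t\in\RR$, let $W_k$ be the position at time $4^k$ of a standard Brownian motion started at $t$, for $k=0,\ldots,\bar k$. Define
\begin{equation}
\label{eq:S0}
\kappa=\max\{k\leq\bar k:|W_k|\geq k2^k\} \quad\text{and}\quad S_0(t)=\Pr(W_\kappa>0).
\end{equation}
The index $k=0$ always qualifies, and $S_0(t)+S_0(-t)=1$ by symmetry. Because $\kappa$ is a {\em last} exit time, the Markov property gives
\begin{equation}
\label{eq:exit}
\Pr(\kappa=k,\,W_k\in dw)=\nm(w\mid t,4^k)\,p_k(w)\,dw,
\end{equation}
where
\[ p_k(w)=1_{\{|w|\geq k2^k\}}\Pr(|W_l|<l2^l\text{ for all }k<l\leq\bar k\mid W_k=w) \]
does not depend on $t$. This is a discrete version of the last-exit decomposition in potential theory \citep{chung}. It shows that $S_0$ is a mixture of Gaussian curves.

To remove bias at higher smoothness levels, we use Richardson extrapolation. Let $J=\lceil s/2\rceil$, and let $c_1,\ldots,c_J$ solve the Vandermonde system $\sum_jc_j=1$ and $\sum_jc_jj^{2l}=0$ for $1\leq l<J$. Put $S(t)=\sum_jc_jS_0(t/j)$; for $s\leq2$, this is just $S_0$. With learning rate $\lambda>0$, our smoothing is
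\begin{equation}
\label{eq:loss}
\ell_y(r)=\lambda\,S(-yr/h).
\end{equation}
We take the uniform prior on $\Theta$, so that
\[ \pi(\beta)\propto e^{-n\lambda\widehat R(\beta)}1_\Theta(\beta), \qquad \widehat R(\beta)=\frac1n\sum_{i=1}^nS\{-Y_i(X_i-\beta^\top Z_i)/h\}. \]

\subsection{Gibbs sampler}

Let $t_{ij}(\beta)=\text{sign}(c_j)\,Y_i(X_i-\beta^\top Z_i)/(jh)$. Since $S_0(t)+S_0(-t)=1$, patient $i$ contributes to \eqref{eq:post} a constant multiple of
\begin{equation}
\label{eq:factor}
\exp\Bigl[\lambda\sum_j|c_j|\,S_0\{t_{ij}(\beta)\}\Bigr].
\end{equation}
Given $\beta$, let $u_i$ be a Poisson process of points $(j,k,w)$, with $w>0$, having intensity
\begin{equation}
\label{eq:intensity}
\lambda\,|c_j|\,\nm\{w\mid t_{ij}(\beta),4^k\}\,p_k(w).
\end{equation}
By \eqref{eq:exit}, the total mass of this intensity is the exponent in \eqref{eq:factor}. So \eqref{eq:factor} cancels the normalizing factor in the density of $u_i$, leaving the product of \eqref{eq:intensity} over the points. This is a Gaussian augmentation. The cancellation is the Poisson auxiliary variable device used for minibatching by \citet{zhang}; the new ingredient is its combination with \eqref{eq:exit}. One iteration of the sampler is as follows.
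\begin{enumerate}
\item Draw a Poisson number, with mean $n\lambda\sum_j|c_j|$, of independent pairs $(i,j)$. Choose $i$ uniformly, and $j$ with probability proportional to $|c_j|$.
\item For each pair, simulate $W_0,\ldots,W_{\bar k}$ from $t=t_{ij}(\beta)$. Keep $(i,j,\kappa,W_\kappa)$ if $W_\kappa>0$.
\item Draw the new $\beta$ from the density on $\Theta$ proportional to
\[ \exp\Bigl[-\tfrac12\sum_{\text{kept}}4^{-\kappa}\{W_\kappa-t_{ij}(\beta)\}^2\Bigr]. \]
\end{enumerate}
Since $t_{ij}$ is affine, the last step is a weighted Gaussian regression update, restricted to $\Theta$. The sampler never evaluates $S_0$ or $p_k$.

\begin{thm}
\label{thm:upper}
Let $s>1$. There are constants $B$ and $C$, depending only on $(s,q,M)$, such that the following hold.
\begin{enumerate}
\item[{\em (a)}] Let $h\to0$ and $nh^3/\log n\to\infty$. With probability tending to one, uniformly over $\model_s(M)$, the sampler above has $T\leq C/h$ for all $\lambda>0$.
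\item[{\em (b)}] Let $\eps\to0$ with $\eps\geq n^{-s/(2s+1)}$, and take $h=\eps^{1/s}$ and $\lambda=(n\eps^2)^{-1}$. Then the posterior has resolution $\eps$ on $\model_s(M)$, with constant $B$, for all large $n$. Moreover, $T\leq C\eps^{-1/s}$ with probability tending to one, uniformly over $\model_s(M)$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{A:upper}.
\end{proof}

Part~(b), with $2M$ in place of $M$, shows that Theorem~\ref{thm:lower} is sharp at every resolution down to the optimal statistical rate. It also shows that general log-concave components offer no gain in order over Gaussian ones. For example, when $s=2$ and $\eps=n^{-2/5}$, the best possible relaxation time has order $n^{1/5}$.

The iterations are inexpensive. In part~(b), each one visits $O(\eps^{-2})$ patients on average, and a visit uses $O(\log n)$ normal variates. The expected number of visits per effective draw is therefore
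\[ O(\eps^{-2-1/s})=O(n). \]
This is the order of a single sweep of a conventional data augmentation sampler.

\subsection{Choosing $\lambda$ for coverage}

The minimizer $\hat\beta$ of $\widehat R$ on $\Theta$ does not depend on $\lambda$, and Theorem~\ref{thm:upper}(a) holds for all $\lambda$ at once. So the learning rate is free to be used for calibration. Let $K=S'$ and $K_h(r)=h^{-1}K(r/h)$, and put
\[ \widehat H=\nabla^2\widehat R(\hat\beta), \qquad \widehat\Omega=\frac1{n^2}\sum_{i=1}^nK_h(X_i-\hat\beta^\top Z_i)^2\,Z_iZ_i^\top. \]
For a patient with profile $\tilde z\neq0$, define $\hat\lambda$ by
\[ n\hat\lambda=\frac{\tilde z^\top\widehat H^{-1}\tilde z}{\tilde z^\top\widehat H^{-1}\widehat\Omega\widehat H^{-1}\tilde z}. \]
The next result follows by standard arguments, as in \citet{horowitz92} and \citet{chernozhukov}.

\begin{prop}
\label{prop:cover}
Fix $\prob\in\model_s(M)$ and $\alpha\in(0,1)$. Let $nh^3/\log n\to\infty$ and $nh^{2s+1}\to0$. With $\lambda=\hat\lambda$, the equal-tailed $100(1-\alpha)\%$ credible interval for $\beta^{\star\top}\tilde z$ has coverage probability tending to $1-\alpha$. With probability tending to one, its length has order $(nh)^{-1/2}$, $n\hat\lambda$ has order $nh$, and $T\leq C/h$.
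\end{prop}

\begin{proof}
See Appendix~\ref{A:cover}.
\end{proof}

The bandwidth can fall short of $n^{-1/(2s+1)}$ by an arbitrarily slowly growing factor. So exact coverage costs arbitrarily little in the order of the length and of the relaxation time, and the number of visits per effective draw remains $O(n)$.

\section{Conclusion}
\label{S:discuss}

For patient-by-patient data augmentation, we have determined which smoothing of the MCID loss is most efficient when no symmetry is available. Convex losses cannot locate the MCID throughout the model. The unsmoothed loss, at its natural learning rate, needs at least the order of $\eps^{-2}$ iterations per effective draw. The best possible order is $\eps^{-1/s}$, and the loss \eqref{eq:loss} attains it.

The scope of the lower bound should be kept in mind. It does not apply to samplers that work with the full posterior density, such as Metropolis--Hastings or Langevin algorithms, or to latent variables that couple different patients. It assumes the density bound in \eqref{eq:res}. It also assumes that the shape of the loss is prespecified. Some such condition is unavoidable, since a quadratic loss can be shifted so that the posterior is centered at any pilot estimate. Our results concern orders of magnitude, and we have not studied the sampler numerically.

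Two questions seem worth pursuing. The first is how the optimum depends on $q$, which we have held fixed. The second is whether the bandwidth can be adapted to an unknown $s$ while keeping both the Gaussian update and the optimal relaxation time.

\appendix

\section{Appendix}

Throughout, $c$ and $C$ are positive constants that depend at most on $(s,q,M,B)$ and may change from line to line. We write $e_1$ for the first coordinate vector, so that $e_1^\top Z=1$.

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{A:lower}

After replacing $\eps$ by $B\eps$ and $B$ by $B^{q+1}$, the event in \eqref{eq:res} becomes
\[ \mathcal G=\{\Pi\text{ is proper},\ \Pi(|\beta-\beta^\star|\leq\eps)\geq\tfrac34,\ \textstyle\sup\pi\leq B\eps^{-q}\}. \]
We may assume that $\eps\leq\frac1{10}$. Write $\ell=\ell_{+1}$ and $\chi(x)=1-e^{-\max(x,0)}$. The function $\chi$ is non-decreasing and subadditive. For $a,b,d>0$, define
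\[ G(r;a,b)=\frac{b\,\ell(r-a)+a\,\ell(r+b)}{a+b}-\ell(r), \qquad A(d)=\sup_{0<a,b\leq d}\,n\int_{-4}^4\chi\{G(r;a,b)\}\,dr. \]
The quantity $A(d)$ measures the positive curvature of the loss at scales up to $d$. We first construct the perturbation, then bound $A$ from below, and finally show that a large $A$ forces short steps.

\begin{lem}
\label{lem:perturb}
Let $\prob\in\model_s(M)$ and $\varsigma\in\{-1,+1\}$, and let $\eps$ be small enough, depending only on $(s,M)$. There is a measure $\nu\leq\prob$, carried by $\{Y=+1,|R|\leq1\}$, with the following properties. Its density with respect to $dr\,\prob(Z\in dz)$ is at most $C\eps^{1/s}$. The law $\prob'$ obtained from $\prob$ by replacing $X$ with $X+\varsigma\eps$ on the part $\nu$ belongs to $\model_s(2M)$ and has MCID coefficient $\beta^\star+4\eps e_1$.
\end{lem}

\begin{proof}
Fix a smooth $\varphi\geq0$, supported in $[-2,2]$, with $\varphi'=1$ on $[-1,1]$. Put $h=(8\eps\|\varphi'\|_s)^{1/s}$, so that $h\to0$ and $\eps/h\to0$ as $\eps\to0$. Since $g(0\mid z)=0$ and $|g'|\leq2M$, the ratio $a(z)=g(4\eps\mid z)/\eps$ lies in $[0,8M]$. Let $\nu$ have density $a(z)\,h\,\varphi(\varsigma r/h)$ on $\{Y=+1\}$. This is at most $Ch$, so $\nu\leq\prob$ for small $\eps$.

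The displacement adds to both $f_{+1}(r\mid z)$ and $g(r\mid z)$ the function
\[ r\mapsto-a(z)\int_0^\eps\varphi'\{(\varsigma r-t)/h\}\,dt. \]
This function has H\"older norm at most $8M\eps h^{-s}\|\varphi'\|_s=M$. It vanishes outside $[-3h,3h]$, it is $O(\eps)$, and its derivative is $O(\eps/h)$. At $r=4\eps$ it equals $-g(4\eps\mid z)$.

Now $g'(0\mid z)\geq1/M$, and $g'$ is uniformly H\"older continuous. So, for small $\eps$, the new $g$ has slope at least $1/(2M)$ on $[-3h,3h]$, and its zero there is at $4\eps$. Outside this interval $g$ is unchanged, and $r-4\eps$ has the sign of $r$, with $|r-4\eps|\leq2|r|$. The lower bounds in Assumption~H therefore hold with $2M$ in place of $M$, including on the extra piece $[5,5+4\eps]$ by Lipschitz continuity. Finally, $|\beta^\star+4\eps e_1|\leq1-1/(2M)$.
\end{proof}

\begin{lem}
\label{lem:curve}
Under the hypotheses of Theorem~\ref{thm:lower}, $A(d)\geq c\,\eps^{-1/s}(d/\eps)^2$ for all $0<d\leq\eps$.
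\end{lem}

\begin{proof}
Take $\varsigma=+1$ in Lemma~\ref{lem:perturb}, and couple samples from $\prob$ and $\prob'$ as follows. Mark each observation with probability equal to the mass of $\nu$. An unmarked observation is drawn from the normalized $\prob-\nu$ and is the same in both samples. A marked observation is drawn from the normalized $\nu$, and has $\eps$ added to $X$ in the second sample. Let $\pi$ and $\pi'$ be the two posterior densities. Let $I$ and $I'$ be the balls of radius $\eps$ about $\beta^\star$ and $\beta^\star+4\eps e_1$.

For $\beta\in I$ and $\beta'\in I'$, the number $b_i=(\beta'-\beta)^\top Z_i$ lies in $[0,8\eps]$. Define the mixed difference
\[ \Delta(t;a,b)=\ell(t+a+b)-\ell(t+a)-\ell(t+b)+\ell(t). \]
When both posteriors are proper, the prior, the normalizing constants and the unmarked observations contribute equally to both sides of
\begin{equation}
\label{eq:cross}
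\pi(\beta')\pi'(\beta)=\pi(\beta)\pi'(\beta')\exp\Bigl\{-\sum_{i\text{ marked}}\Delta(X_i-\beta'^\top Z_i;\eps,b_i)\Bigr\},
\end{equation}
where $X_i$ refers to the first sample. With probability at least $0.8$, both samples satisfy their versions of $\mathcal G$. In that case \eqref{eq:cross} gives
\[ \pi(\beta)\pi'(\beta')-\pi(\beta')\pi'(\beta)\leq B^2\eps^{-2q}\sum_{i\text{ marked}}\chi\{\Delta(X_i-\beta'^\top Z_i;\eps,b_i)\}, \]
and the integral of the left side over $I\times I'$ is at least $(\frac34)^2-(\frac14)^2=\frac12$. For a marked observation, $|X_i-\beta'^\top Z_i|\leq1+10\eps\leq2$. Taking expectations, and using the bound on the density of $\nu$, we obtain
\[ 0.4\leq Cn\eps^{1/s}\sup_{0\leq b\leq8\eps}\int_{-2}^2\chi\{\Delta(t;\eps,b)\}\,dt. \]
Fix $b\in(0,8\eps]$ at which the integral is at least half of its supremum.

Let $k=\lceil8\eps/d\rceil\leq9\eps/d$. We have the two identities
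\begin{align*}
\Delta(t;\eps,b)&=\sum_{j,l=0}^{k-1}\Delta(t+j\eps/k+lb/k;\,\eps/k,\,b/k), \\
\Delta(t;a,b)&=G(t+a;a,b)+G(t+b;b,a).
\end{align*}
Apply the second to each term of the first. This writes $\Delta(t;\eps,b)$ as a sum of $2k^2$ values of $G$, with increments at most $d$, at points within $9\eps$ of $t$. Subadditivity of $\chi$ now gives $c\,\eps^{-1/s}\leq2k^2A(d)$, which proves the lemma.
\end{proof}

\begin{lem}
\label{lem:steps}
Let $\delta=1/(8M)$, and suppose that $\prob\in\model_s(M)$ and $\prob(\mathcal G)\geq0.9$. Then, with probability at least $0.8$, every log-concave augmentation satisfies
\[ \frac1T\leq C\sum_{l\geq1}4^{-l}\exp\{-cA(\delta2^{-l}\eps)\}. \]
\end{lem}

\begin{proof}
Since $|Z|\leq2$ and $\E(v^\top Z)^2\geq1/M$, we have $\prob(|v^\top Z|\geq2\delta)\geq\delta$ for every unit vector $v$. Let $\mathcal N$ be a finite $(\delta/2)$-net of the unit sphere, and for $v\in\mathcal N$ put
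\[ N_v=\{i:Y_i=+1,\ |v^\top Z_i|\geq2\delta\}. \]
For every unit vector $e$, there is a $v\in\mathcal N$ such that $|e^\top Z_i|\geq\delta$ for all $i\in N_v$.

Fix $d\leq\eps$, and choose $a,b\leq\delta d$ that attain at least half of the supremum defining $A(\delta d)$. Fix a data set in $\mathcal G$ and an augmentation. For $\xi\in\RR^q$, write $r_i=X_i-\xi^\top Z_i$ and, when $k_i(r_i,u_i)>0$, put
\[ Q_i(\xi,u_i)=\frac{k_i(r_i-a,u_i)^{b/(a+b)}\,k_i(r_i+b,u_i)^{a/(a+b)}}{k_i(r_i,u_i)}. \]
Log-concavity gives $Q_i\leq1$. For $Y_i=+1$, H\"older's inequality and \eqref{eq:aug} bound the conditional mean of $Q_i$, given $\beta=\xi$, by $e^{-G(r_i;a,b)}$. Hence
\begin{equation}
\label{eq:Q}
\E\{Q_i(\xi,u_i)\mid\beta=\xi\}\leq1-\chi\{G(r_i;a,b)\}.
\end{equation}
The right side does not involve the augmentation. We also have
\begin{equation}
\label{eq:second}
\frac{k_i(r_i-x,u_i)\,k_i(r_i+x,u_i)}{k_i(r_i,u_i)^2}\leq Q_i(\xi,u_i), \qquad x\geq\delta d.
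\end{equation}
This is trivial if the left side is zero. Otherwise, subtract from $-\log k_i$ a supporting line at $r_i$, which changes neither side. What remains is a convex function $\psi\geq0$ with $\psi(r_i)=0$. It satisfies $\psi(r_i-a)\leq\psi(r_i-x)$ and $\psi(r_i+b)\leq\psi(r_i+x)$, and \eqref{eq:second} follows.

Let $\rho$ be the density of $\beta$ given $u$, which is log-concave. Consider two points $\beta,\beta'$ with $\rho(\beta)\rho(\beta')>0$ and $|\beta'-\beta|>4d$. Move them towards each other by setting
\[ e=\frac{\beta'-\beta}{|\beta'-\beta|}, \qquad \xi=\beta+de, \qquad \xi'=\beta'-de. \]
The increments of $\log\rho$ are non-increasing along the segment, so $\rho(\beta')/\rho(\xi')\leq\rho(\xi+de)/\rho(\xi)$. Therefore
\begin{equation}
\label{eq:inward}
\frac{\rho(\beta)\rho(\beta')}{\rho(\xi)\rho(\xi')}\leq\frac{\rho(\xi-de)\rho(\xi+de)}{\rho(\xi)^2}\leq\sum_{v\in\mathcal N}\prod_{i\in N_v}Q_i(\xi,u_i).
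\end{equation}
For the last inequality, choose $v$ for the given $e$ as above and apply \eqref{eq:second} to each $i\in N_v$. The prior and the other observations contribute factors of at most one.

The map $(\beta,\beta')\mapsto(\xi,\xi')$ is one-to-one. It fixes the midpoint, and it shortens the difference by $2d$ without changing its direction. In polar coordinates, this shows that $d\beta\,d\beta'\leq2^{q-1}d\xi\,d\xi'$.

Now let $\beta$ and $\beta'$ be consecutive states of the stationary sampler, so that they are independent draws from $\rho$ given $u$. Use \eqref{eq:inward}, integrate out $\xi'$, and then integrate out $u$ given $\xi$. By \eqref{eq:Q}, the conditional independence of the $u_i$, and the bound on $\pi$,
\[ \Pr(|\beta-\beta^\star|\leq2\eps,\ |\beta'-\beta|>4d)\leq U(d), \]
where
\[ U(d)=2^{q-1}B\eps^{-q}\sum_{v\in\mathcal N}\int_{|\xi-\beta^\star|\leq3\eps}\ \prod_{i\in N_v}\bigl[1-\chi\{G(X_i-\xi^\top Z_i;a,b)\}\bigr]\,d\xi \]
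depends only on the data. For these $\xi$, the joint density of $(X-\xi^\top Z,Y)$ given $Z$ is at least $1/M$ on $[-4,4]\times\{+1\}$. Since the observations are independent, the expectation over the data satisfies
\begin{equation}
\label{eq:U}
\E\,U(d)\leq C\Bigl\{1-\frac{\delta A(\delta d)}{2Mn}\Bigr\}^n\leq Ce^{-cA(\delta d)}.
\end{equation}

Finally, take $\zeta(\beta)=\max(2-|\beta-\beta^\star|/\eps,\,0)$ in \eqref{eq:T}. For any real $m$, the set $\{|\beta-\beta^\star|\leq\eps,\ |\zeta-m|\leq\eta\}$ has volume at most $C\eta\eps^q$. On $\mathcal G$, its posterior probability is at most $\frac12$ for a small constant $\eta$. So $\Pi(|\zeta-m|>\eta)\geq\frac14$, and $\var(\zeta)\geq c$.

On the other hand, $|\zeta(\beta)-\zeta(\beta')|\leq\min(|\beta-\beta'|/\eps,2)$, and the difference vanishes unless one of the two points is within $2\eps$ of $\beta^\star$. By symmetry and a dyadic decomposition,
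\[ \E\{\var(\zeta\mid u)\}=\tfrac12\E\{\zeta(\beta)-\zeta(\beta')\}^2\leq64\sum_{l\geq1}4^{-l}\,U(2^{-l}\eps). \]
By Markov's inequality, the right side is at most ten times its mean with probability at least $0.9$. Intersecting with $\mathcal G$ and using \eqref{eq:U} completes the proof.
\end{proof}

Lemmas~\ref{lem:curve} and~\ref{lem:steps} give, with probability at least $0.8$,
\[ \frac1T\leq C\sum_{l\geq1}4^{-l}\exp(-c\,4^{-l}\eps^{-1/s})\leq C\eps^{1/s}, \]
which proves Theorem~\ref{thm:lower}. For the remark on tuning, note that the conclusion of Lemma~\ref{lem:curve} is a deterministic property of $\ell$. If the loss is multiplied by $\hat\lambda\geq\frac12$, then \eqref{eq:Q} holds with $\chi/2$ in place of $\chi$, because $\chi(\hat\lambda x)\geq\chi(x)/2$. The rest of Lemma~\ref{lem:steps} is unchanged, apart from constants.

\subsection{Proofs of Propositions~\ref{prop:convex} and~\ref{prop:raw}}
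\label{A:special}

For Proposition~\ref{prop:convex}, apply Lemma~\ref{lem:perturb} with $\varsigma=-1$ and a fixed small $\eps=\eps_1$, and couple the samples as in Lemma~\ref{lem:curve}. The identity \eqref{eq:cross} becomes
\[ \pi(\beta')\pi'(\beta)=\pi(\beta)\pi'(\beta')\exp\Bigl\{\sum_{i\text{ marked}}\Delta(X_i-\beta'^\top Z_i-\eps;\eps,b_i)\Bigr\}. \]
If $\ell$ is convex, then each $\Delta$ is non-negative, so $\Pi(I')\Pi'(I)\geq\Pi(I)\Pi'(I')$. The events $\Pi(I)\geq\frac34$ and $\Pi'(I')\geq\frac34$ are therefore disjoint, and one of them has probability at most $\frac12$.

For Proposition~\ref{prop:raw}, we have $G(r;d,d)=\lambda/2$ for $0\leq r<d$. Hence $A(d)\geq cn\lambda d\geq cd/\eps^2$ for $d\leq\eps$. Lemma~\ref{lem:steps} then gives $1/T\leq C\sum_l4^{-l}\exp(-c2^{-l}/\eps)\leq C\eps^2$.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{A:upper}

\begin{lem}
\label{lem:walk}
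The function $K=S'$ is even, integrates to one, and has vanishing moments of orders $1,\ldots,2J-1$. It and each of its derivatives decay faster than any power, uniformly in $h$. Moreover, for the walk started at $t$,
\[ \iota(t):=\E\{16^{-\kappa}(W_\kappa-t)^2\}\leq C(1+|t|)^{-3/2}+h^2. \]
\end{lem}

\begin{proof}
The function $S_0$ is the convolution of the standard normal density with $\psi(w)=\Pr(W_\kappa>0\mid W_0=w)$. If $w<0$, then $W_\kappa>0$ requires $W_k\geq k2^k$ for some $k\geq1$. So, for every $m>0$,
\[ \psi(w)\leq\sum_{k\geq1}e^{-k^2/2}e^{-4^{-k}w^2/2}\leq C_m|w|^{-m}\sum_{k\geq1}2^{km}e^{-k^2/2}. \]
By symmetry, $\psi-1_{(0,\infty)}$ is bounded and decays faster than any power, uniformly in $h$. The same is then true of $S_0-\Phi$ and its derivatives. Since $S_0'$ is even and integrates to one, the claims about $K$ follow from the choice of the $c_j$.

Next, $N_k=2^{-k}(W_k-t)$ is standard normal, and $\iota(t)=\sum_k4^{-k}\E(N_k^21_{\{\kappa=k\}})\leq\frac43$. The term $k=\bar k$ is at most $h^2$. If $\kappa=k<\bar k$, then $|W_{k+1}|<(k+1)2^{k+1}$, and so $|N_{k+1}|+k+1\geq2^{-k-1}|t|$. Markov's inequality with third moments gives $\Pr(\kappa=k)\leq C(k+1)^38^k|t|^{-3}$. By Cauchy--Schwarz, the $k$th term is at most $C(k+1)^{3/2}2^{-k/2}|t|^{-3/2}$, which is summable.
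\end{proof}

\begin{lem}
\label{lem:land}
Let $h\to0$ and $nh^3/\log n\to\infty$. Then $\E|\nabla\widehat R(\beta^\star)|^2\leq C\{h^{2s}+(nh)^{-1}\}$. With probability tending to one, uniformly over $\model_s(M)$, the minimizer $\hat\beta$ is a stationary point with $|\hat\beta-\beta^\star|\leq C|\nabla\widehat R(\beta^\star)|\leq1/(2M)$, and for all $\beta\in\Theta$,
\begin{gather}
(\beta-\hat\beta)^\top\nabla\widehat R(\beta)\geq c|\beta-\hat\beta|^2, \qquad \|\nabla^2\widehat R(\beta)\|\leq C, \label{eq:land} \\
\frac1n\sum_{i=1}^n(1+|X_i-\beta^\top Z_i|/h)^{-3/2}\leq Ch. \label{eq:slab}
\end{gather}
\end{lem}

\begin{proof}
We have $\nabla\widehat R(\beta)=n^{-1}\sum_iY_iZ_iK_h(X_i-\beta^\top Z_i)$. At $\beta^\star$, its mean is $\E\{Z\int K_h(r)g(r\mid Z)\,dr\}$. This is $O(h^s)$ by Taylor's theorem, Lemma~\ref{lem:walk} and $g(0\mid Z)=0$. Its variance is $O\{(nh)^{-1}\}$, so the first claim follows.

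Write $D=(\beta-\beta^\star)^\top Z$, so that $|D|\leq4$, and define
\[ F(\beta)=\E\{Z\,g(D\mid Z)\}, \qquad H(\beta)=\nabla F(\beta)=\E\{ZZ^\top g'(D\mid Z)\}. \]
The mean of $\nabla^2\widehat R(\beta)$ is $\E\{ZZ^\top\int K_h(r-D)g'(r\mid Z)\,dr\}$, which converges uniformly to $H(\beta)$. Its summands have entries of size $O(h^{-2})$ and variance $O(h^{-3})$, and their Lipschitz constants in $\beta$ are at most polynomial in $n$. Bernstein's inequality on a net of $\Theta$ of polynomial size therefore gives
\begin{equation}
\label{eq:hess}
\sup_{\beta\in\Theta}\|\nabla^2\widehat R(\beta)-H(\beta)\|\to0
\end{equation}
in probability, uniformly over the model. The same argument proves \eqref{eq:slab}, whose summands lie in $[0,1]$ and have mean $O(h)$. Integrating \eqref{eq:hess} from $\beta^\star$ shows that $\nabla\widehat R-F$ also tends to zero uniformly.

Assumption~H gives $(\beta-\beta^\star)^\top F(\beta)\geq M^{-2}|\beta-\beta^\star|^2$ on $\Theta$, and $H(\beta^\star)\succeq M^{-2}I$. Since $H$ is uniformly continuous, \eqref{eq:hess} makes $\widehat R$ strongly convex, with a fixed modulus, on a ball of fixed radius about $\beta^\star$. So $\widehat R$ has a stationary point $\hat\beta$ with $|\hat\beta-\beta^\star|\leq C|\nabla\widehat R(\beta^\star)|$, and this tends to zero. Inside the ball, the first inequality in \eqref{eq:land} follows from strong convexity. Outside it, the inequality follows from the one for $F$, the uniform convergence of $\nabla\widehat R$, and $\hat\beta-\beta^\star\to0$. It implies that $\hat\beta$ is the unique minimizer on $\Theta$. The Hessian bound follows from \eqref{eq:hess}.
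\end{proof}

\begin{proof}[Proof of part~{\em (a)}]
Work on the event in Lemma~\ref{lem:land}. Fix any $\lambda>0$, and put $\sigma^2=1/(n\lambda)$.

We first prove the Poincar\'e inequality
\begin{equation}
\label{eq:poincare}
\var_\Pi(\zeta)\leq C\sigma^2\int|\nabla\zeta|^2\,d\Pi
\end{equation}
for continuously differentiable $\zeta$, using the Lyapunov function argument of \citet{bakry}. Since $\Theta$ is convex, the vector field $\zeta^2\pi\,(\beta-\hat\beta)$ has non-negative flux through its boundary. The divergence theorem and \eqref{eq:land} give
\[ \frac c{\sigma^2}\int\zeta^2|\beta-\hat\beta|^2\,d\Pi\leq q\int\zeta^2\,d\Pi+2\int|\zeta|\,|\beta-\hat\beta|\,|\nabla\zeta|\,d\Pi. \]
By Young's inequality, with the same $c$,
\[ \int\zeta^2\Bigl(\frac{c|\beta-\hat\beta|^2}{2\sigma^2}-q\Bigr)\,d\Pi\leq\frac{2\sigma^2}c\int|\nabla\zeta|^2\,d\Pi. \]
Let $\Theta_0=\{\beta\in\Theta:c|\beta-\hat\beta|^2\leq2(q+1)\sigma^2\}$. It follows that
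\[ \int\zeta^2\,d\Pi\leq\frac{2\sigma^2}c\int|\nabla\zeta|^2\,d\Pi+(q+1)\int_{\Theta_0}\zeta^2\,d\Pi. \]
The set $\Theta_0$ is convex and has diameter $O(\sigma)$. By the Hessian bound, $\pi$ varies on it by at most a constant factor. The uniform distribution on a convex set has Poincar\'e constant at most its squared diameter \citep{payne}. So, after we center $\zeta$ by its uniform average over $\Theta_0$, the last integral is at most $C\sigma^2\int|\nabla\zeta|^2\,d\Pi$. This proves \eqref{eq:poincare}.

Next, let $\mathcal I(\beta)$ be the Fisher information matrix for $\beta$ in the distribution of $u$ given $\beta$. For a Poisson process, this is the integral, against the intensity, of the outer product of the gradient of the log-intensity. For \eqref{eq:intensity}, that gradient is $4^{-k}(w-t_{ij})\nabla t_{ij}$, and $|\nabla t_{ij}|\leq2/h$. By Lemma~\ref{lem:walk} and \eqref{eq:slab},
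\begin{equation}
\label{eq:fisher}
\|\mathcal I(\beta)\|\leq\frac{4\lambda}{h^2}\sum_{i,j}|c_j|\,\iota\{t_{ij}(\beta)\}\leq\frac{Cn\lambda}h=\frac C{\sigma^2h}, \qquad \beta\in\Theta.
\end{equation}

We combine the two bounds by a standard two-scale argument \citep[cf.][]{lelievre}. Let $\gamma(u)$ be bounded and put $\zeta(\beta)=\E\{\gamma(u)\mid\beta\}$. The Gaussian form of \eqref{eq:intensity} allows differentiation under the expectation, so $\nabla\zeta$ is the conditional covariance of $\gamma$ with the score. Thus $|\nabla\zeta|^2\leq\|\mathcal I(\beta)\|\var(\gamma\mid\beta)$. By \eqref{eq:poincare} and \eqref{eq:fisher},
\[ \var(\gamma)=\E\{\var(\gamma\mid\beta)\}+\var_\Pi(\zeta)\leq(1+C/h)\,\E\{\var(\gamma\mid\beta)\}. \]
This extends to all square-integrable $\gamma$ by truncation. Maximal correlation is symmetric in its two arguments, so the roles of $\beta$ and $u$ in \eqref{eq:T} can be exchanged. Hence $T\leq1+C/h$.
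\end{proof}

\begin{proof}[Proof of part~{\em (b)}]
Here $nh^3\geq n^{(2s-2)/(2s+1)}$, so part~(a) applies and gives the bound on $T$. Also $h^s=\eps$ and $nh\geq\eps^{-2}$. By Lemma~\ref{lem:land} and Markov's inequality, for all large $n$, both \eqref{eq:land} and $|\hat\beta-\beta^\star|\leq C\eps$ hold with probability at least $0.9$. Integrating \eqref{eq:land} along rays from $\hat\beta$ gives
\[ c|\beta-\hat\beta|^2\leq\widehat R(\beta)-\widehat R(\hat\beta)\leq C|\beta-\hat\beta|^2, \qquad \beta\in\Theta. \]
Since $\hat\beta$ stays away from the boundary of $\Theta$, it follows that
\begin{equation}
\label{eq:envelope}
\pi(\beta)\leq C\sigma^{-q}\exp(-c|\beta-\hat\beta|^2/\sigma^2) \quad\text{whenever }\sigma\leq1.
\end{equation}
With $\sigma=\eps$, this gives both inequalities in \eqref{eq:res} for a large enough $B$. None of the constants in this subsection depends on $B$.
\end{proof}

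\subsection{Proof of Proposition~\ref{prop:cover}}
\label{A:cover}

Write $H=H(\beta^\star)$ and
\[ \Omega_n=\Bigl(\int K^2\Bigr)\,\E[ZZ^\top\{f_{+1}(0\mid Z)+f_{-1}(0\mid Z)\}]. \]
By Assumption~H and Lemma~\ref{lem:walk}, the eigenvalues of $\Omega_n$ are bounded away from zero and infinity. The vector $(nh)^{1/2}\nabla\widehat R(\beta^\star)$ is a sum of independent terms of size $O\{(nh)^{-1/2}\}$. Its mean is $O\{(nh^{2s+1})^{1/2}\}=o(1)$, and its covariance is $\Omega_n+o(1)$. By \eqref{eq:hess}, we have $\hat\beta-\beta^\star=-\{H+o_\prob(1)\}^{-1}\nabla\widehat R(\beta^\star)$. Lindeberg's theorem therefore gives
\[ v_n^{-1/2}(\hat\beta-\beta^\star)^\top\tilde z\to\nm(0,1) \quad\text{in distribution}, \qquad v_n=(nh)^{-1}\tilde z^\top H^{-1}\Omega_nH^{-1}\tilde z. \]

The net argument in Lemma~\ref{lem:land} and the consistency of $\hat\beta$ show that $\widehat H\to H$ and $nh\widehat\Omega-\Omega_n\to0$ in probability. So $n\hat\lambda$ has order $nh$, and
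\[ (n\hat\lambda)^{-1}\tilde z^\top H^{-1}\tilde z=v_n\{1+o_\prob(1)\}. \]
By \eqref{eq:hess}, the posterior density of $t=(n\hat\lambda)^{1/2}(\beta-\hat\beta)$ is proportional to $\exp\{-\frac12t^\top Ht+o_\prob(1)\}$, uniformly on compact sets, and \eqref{eq:envelope} controls its tails. It therefore converges to $\nm(0,H^{-1})$ in total variation, in probability. The credible interval has endpoints $\hat\beta^\top\tilde z\pm\{\Phi^{-1}(1-\alpha/2)+o_\prob(1)\}v_n^{1/2}$, which proves the claims about coverage and length. The bound on $T$ is Theorem~\ref{thm:upper}(a).

\end{document}
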